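\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{fact}{Fact}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:} #1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pp}{\Phi_{\mathrm{pure}}}
\newcommand{\Pc}{\Phi_{\mathrm{conc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Optimal Fault-Tolerant Data Aggregation\\ from Fragile Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Binary Protocol of Chan, Shi and Song tolerates failures by running a fragile private aggregation on many overlapping blocks of users and discarding every block with a failed member. Grining, Klonowski and Syga showed that its error is large. We ask whether a better choice of blocks, of mechanisms inside them, or of the estimator could remove this error.

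We determine the optimal error of all such protocols up to an absolute constant. Suppose that $\kappa$ out of $n$ users fail, that each user belongs to at most $d$ blocks, and that $N=\eps^2n/\kappa\ge3$. If each user divides a pure privacy budget $\eps\le1$ among its blocks, the optimal mean squared error is
\[
\Theta\bigl(\kappa\,\eps^{-2}\,N^{1/(d+1)}\min\{d,\log N\}^3\bigr).
\]
Hence a tree is optimal, and no amount of communication removes the factor $\log^3N$. We also find the optimum for every $d$ under concentrated differential privacy. There a new protocol removes all logarithmic factors, and this is possible exactly when $d=N^{\Omega(1)}$.

\keywords{Data aggregation, differential privacy, fault tolerance, lower bounds}
\end{abstract}

\section{Introduction}

In private data aggregation an untrusted aggregator should learn an approximate sum of the users' values and little about any one of them. The Block Aggregation protocol of Shi et al.~\cite{Shi} achieves this with one message per user. It is fragile, however: if one message is missing, nothing can be decrypted.

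Chan, Shi and Song~\cite{CSS} proposed a general remedy. One runs many independent copies of the fragile protocol, each on its own block of users, and estimates the sum from the copies that survive. Their Binary Protocol takes the blocks from a binary tree. Grining, Klonowski and Syga~\cite{GKS} computed its error under random failures and found it too large for networks of moderate size. They then moved to a different model, and closed by asking about trade-offs between privacy, communication and accuracy.

Their analysis concerns one tree, one noise distribution and one estimator, so it leaves open whether the remedy itself is at fault. Blocks could cross one another, like the lines of a design or the words of a code. A block could release many statistics, including nonlinear ones, and protect its members unequally. The aggregator could combine all surviving blocks instead of choosing a disjoint cover. We determine how much all this freedom is worth.

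\subsection{Our Contribution and Organization of the Paper}

Throughout the paper $n$ is the number of users, $\kappa\ge1$ the number of failures and $0<\eps\le1$ the privacy parameter. The \emph{load} $d\ge1$ bounds the number of blocks containing any one user; with Block Aggregation it is the number of ciphertexts a user sends. We write
\[
p=\kappa/n,\qquad N=\eps^2/p,\qquad L=\ln N,
\]
and assume $N\ge3$. All implied constants are absolute. We prove that the optimal mean squared error is of order
\begin{align*}
\Pp&=\frac{\kappa}{\eps^2}\,N^{1/(d+1)}\min\{d,L\}^3
&&\text{with pure privacy budgets,}\\
\Pc&=\frac{\kappa}{\eps^2}\,N^{1/(d+1)}\min\Bigl\{d,\;1+\frac{L}{\ln(2+d/L)}\Bigr\}^2
&&\text{with concentrated privacy.}
\end{align*}
Table~\ref{tab} lists some special cases. The result has two parts.

\begin{itemize}
\item We prove the lower bounds for arbitrary blocks, mechanisms and estimators, even when each block is served by a trusted party. This is the main contribution.
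\item We give matching protocols that use only block sums with geometric noise. With concentrated privacy and load $N^{\gamma}$, for any fixed $\gamma>0$ and large $N$, the error is $O_\gamma(\kappa/\eps^2)$ and so does not grow with the network.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
load $d$ & $1$ & $L$ & $L^2$ & $N^{\Omega(1)}$\\
\midrule
pure budgets & $\sqrt N$ & $L^3$ & $L^3$ & $L^3$\\
concentrated privacy & $\sqrt N$ & $L^2$ & $(L/\ln L)^2$ & $1$\\
\bottomrule
\end{tabular}
\medskip
\caption{Order of the optimal mean squared error for large $N$, in units of $\kappa/\eps^2$.}\label{tab}
\end{table}

Sect.~\ref{s:tools} collects definitions and Sect.~\ref{s:model} describes the class of protocols. The lower bounds are in Sect.~\ref{s:lower} and the protocols in Sect.~\ref{s:upper}. Sect.~\ref{s:prev} discusses earlier work and Sect.~\ref{s:concl} concludes. The longer proofs are in the Appendix.

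\section{Definitions and Tools}\label{s:tools}

User $i\in[n]$ holds a bit $x_i$, and $x^i$ denotes the vector $x$ with this bit flipped. The R\'enyi divergence of order $q>1$ is $D_q(\mu'\|\mu)=\frac1{q-1}\ln\E_\mu(d\mu'/d\mu)^q$; it is infinite if the density does not exist.

\begin{definition}
A mechanism $\mathcal M$ is \emph{$\eps$-private for user $i$} if $\Pr[\mathcal M(x^i)\in E]\le e^\eps\Pr[\mathcal M(x)\in E]$ for all $x$ and all events $E$. It is \emph{$\eps$-concentrated for user $i$} if $D_q(\mathcal M(x^i)\|\mathcal M(x))\le q\eps^2/2$ for all $x$ and all $q>1$.
\end{definition}

The second notion is zero-concentrated differential privacy with parameter $\eps^2/2$.

\begin{fact}\label{f:bs}
(From~\cite{BS}) An $\eps$-private mechanism is $\eps$-concentrated. R\'enyi divergences add up over independent mechanisms. An $\eps$-concentrated mechanism is $\bigl(\eps^2/2+\eps\sqrt{2\ln(1/\delta)},\,\delta\bigr)$-differentially private for every $\delta\in(0,1)$.
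\end{fact}

The symmetric geometric distribution $Geom(\alpha)$ gives $k\in\mathbb Z$ probability proportional to $\alpha^{-|k|}$.

\begin{fact}\label{f:geom}
A sum of bits perturbed by $Geom(e^\eta)$ is $\eta$-private for every user. The noise has mean $0$ and variance $1/(2\sinh^2(\eta/2))\le2/\eta^2$.
\end{fact}

We write $K\preceq K'$ if $K'-K$ is positive semidefinite (PSD), $J=\one\one^{\top}$ for the all-ones matrix, $\one_C$ for the indicator vector of a set $C$, and $P_C$ for the coordinate projection onto $C$. A matrix $K$ is \emph{supported on} $C$ if $K=P_CKP_C$. The entrywise product is denoted by $\circ$. The following statements are standard.

\begin{fact}\label{f:mat}
The entrywise product of PSD matrices is PSD. If $0\prec K\preceq K'$, then $K'^{-1}\preceq K^{-1}$. If $K\succ0$ and $zz^{\top}\preceq\beta K$, then $z^{\top}K^{-1}z\le\beta$.
\end{fact}

\section{Block Protocols -- Description}\label{s:model}

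We treat the cryptography as ideal: a block delivers its output if all its members are present, and nothing otherwise.

\begin{definition}
A \emph{configuration} is a finite list of blocks $B_j\subseteq[n]$, with repetitions allowed, and of mechanisms $\mathcal M_j$. The mechanism $\mathcal M_j$ reads only the bits of $B_j$ and has an arbitrary output $Y_j$. Different mechanisms use independent coins.

A \emph{block protocol} draws a configuration at random, independently of the data and of the set $F$ of failed users. The aggregator receives the configuration, the set $F$, and the outputs $Y_j$ of the \emph{surviving} blocks, those with $B_j\cap F=\emptyset$. It outputs an estimate $\hat S$ of $S_F(x)=\sum_{i\notin F}x_i$. The \emph{error} of the protocol is the maximum of $\E(\hat S-S_F(x))^2$ over all $x$ and all $F$ of size $\kappa$.
\end{definition}

It may happen that nobody fails, so privacy has to cover all the outputs together.

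\begin{definition}\label{d:prot}
In a given configuration, user $i$ has
\begin{itemize}
\item \emph{pure protection} if each $\mathcal M_j$ is $\eps_{j,i}$-private for $i$, where $\sum_j\eps_{j,i}\le\eps$;
\item \emph{concentrated protection} if the whole tuple $(Y_j)_j$ is $\eps$-concentrated for $i$.
\end{itemize}
\end{definition}

By Fact~\ref{f:bs}, pure protection implies concentrated protection.

The Binary Protocol is an example. For $n$ a power of two its blocks are the dyadic intervals, so $d=\log_2n+1$. Each member of a block $B$ adds noise from $Geom(e^{\eps/d})$ with probability $\min\{1,\ln(d/\delta)/|B|\}$. We count the decisions about who adds noise as part of the configuration, since showing them to the aggregator can only help it. Every user then has pure protection with probability at least $1-\delta$.

\section{Analysis of Block Protocols -- The Magnitude of Error}\label{s:lower}

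In this section we fix a configuration of load at most $d$ and a set $W$ of at least $n/2$ protected users. The data $X$ are uniform on $\{0,1\}^n$. As in~\cite{GKS}, the set $F$ is uniform among sets of size $\kappa$. We put $Z=S_F(X)-\hat S$.

\begin{theorem}\label{t:lower}
For every estimator, $\E Z^2=\Omega(\Pc)$ if the users in $W$ have concentrated protection, and $\E Z^2=\Omega(\Pp)$ if they have pure protection.
\end{theorem}

\subsection{Analytical Approach}

We look for a direction $v\in\mathbb R^W$, depending on $F$, in which the sum changes a lot while the surviving blocks notice little. The first lemma turns such a direction into a lower bound.

\begin{lemma}\label{l:info}
There are PSD matrices $K_j$, supported on $B_j\cap W$ and not depending on $F$, such that for every estimator and every map $F\mapsto v\in\mathbb R^W$,
\[
\E Z^2\cdot\Bigl(4\,\E\|v\|^2+\sum_j\E\bigl[\one\{F\cap B_j=\emptyset\}\,v^{\top}K_jv\bigr]\Bigr)
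\ge\Bigl(\E\sum_{i\in W\setminus F}v_i\Bigr)^2 .
\]
They satisfy $\sum_jK_j(i,i)\le3\eps^2$ for all $i\in W$. With pure protection they also satisfy $K_j(i,i)\le3\eps_{j,i}^2$.
\end{lemma}

For a binary tree with one failure a good direction is easy to find. Add one unit to each subtree hanging off the path to the failed leaf, spread evenly over that subtree. The sum moves by $\log_2n$, while no surviving block moves by more than one.

A general family of blocks has no such path. As a substitute we give weights $a_k$ to sets $C_k\subseteq W$ and form the matrix
\begin{equation}\label{e:Q}
Q(i,i')=\prod_{k:\ i,i'\in C_k}(1+a_k),\qquad i,i'\in W .
\end{equation}
The direction is a truncated logarithm of $Q$ applied to the indicator of $F$. Changing the signs of the coordinates in $C_k$ distorts $Q$ by at most a factor that depends only on $a_k$. It therefore changes the logarithm by a bounded additive term, however many scales the logarithm spans. This is why failures outside $C_k$ have little effect inside $C_k$. To state the result, let
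\[
\psi(a)=a^{-1/2}\ \text{ for }a\ge1,\qquad \psi(a)=1+\ln(1/a)\ \text{ for }0<a\le1 .
\]

\begin{lemma}\label{l:dir}
Let $C_k\subseteq W$ be finitely many sets with weights $a_k>0$, such that $\prod_{k:\,i\in C_k}(1+a_k)\le A$ for all $i\in W$. Let $\ell\ge6$ satisfy $Ae^\ell\le N$. Then there is a map $F\mapsto v\in\mathbb R^W$ such that
\begin{enumerate}
\item[(a)] $\E\sum_{i\in W\setminus F}v_i\ge\kappa\ell/8$;
\item[(b)] $\E\|v\|^2\le2\kappa\eps^2Ae^\ell/N$;
\item[(c)] $\E[\one\{F\cap C_k=\emptyset\}\,v^{\top}Kv]\le17\,p\,\psi(a_k)^2\tr K$ for every $k$ and every PSD matrix $K$ supported on $C_k$.
\end{enumerate}
\end{lemma}

The lemma assumes nothing about the sizes of the sets or the way they intersect. Theorem~\ref{t:lower} follows from the two lemmas by a choice of weights. All three proofs are in the Appendix.

\begin{corollary}\label{c:lower}
Consider a block protocol of load at most $d$ in which every user has pure (respectively, concentrated) protection with probability at least $3/4$. Its error is $\Omega(\Pp)$ (respectively, $\Omega(\Pc)$).
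\end{corollary}

Indeed, by Markov's inequality at least half of the users are protected with probability at least $1/2$, and Theorem~\ref{t:lower} applies to each such configuration.

For every $d$ we have $\Pp=\Omega(\kappa\eps^{-2}L^3)$, because $e^{L/(d+1)}\ge(L/(2d))^3/6$. The Binary Protocol adds up $O(\kappa\log n)$ blocks, each with expected noise variance $O(\eps^{-2}\log^2n\cdot\ln(d/\delta))$. So for $\delta\le1/4$ and $N=n^{\Omega(1)}$, a redesign with pure budgets can save at most the factor $\ln(d/\delta)$ and a constant.

\subsection{Scope of the Lower Bound}\label{s:scope}

\paragraph{Independence of the blocks is essential.}
Suppose that in every round a dealer draws $r_0,\dots,r_n$ from $Geom(e^{\eps/2})$, gives $r_i$ to user $i$, and gives $\sum_{i\ge0}r_i$ to the aggregator. User $i$ sends $x_i+r_i$. This is $\eps$-private, since a flip of $x_i$ is offset by unit shifts of $r_i$ and $r_0$, and the error is $O(\kappa/\eps^2)$. It is a simple case of the correlated noise used in~\cite{GOPA,CorDP}. The other factors in $\Pp$ and $\Pc$ are thus the price of building fault tolerance from independent fragile parts.

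\paragraph{Budgets.}
Pure protection means that privacy is certified by composition, with $\eps_{j,i}$ independent of the data. For linear queries with additive noise of any distribution this costs at most a factor $2$ in $\eps$. In that case the largest privacy loss of a block in each direction of the flip does not depend on the other bits, and these losses add up over the blocks. For an $\eps$-private tuple $(Y_j)_j$ that has no such certificate, we prove only the bound $\Omega(\Pc)$.

\section{Optimal Block Protocols}\label{s:upper}

\begin{theorem}\label{t:upper}
For every $d\ge1$ there is a block protocol of load at most $d$ that always gives all users pure protection and has error $O(\Pp)$. There is also one that always gives them concentrated protection and has error $O(\Pc)$. In both, each block outputs its sum with geometric noise.
\end{theorem}

\subsection{Building Blocks}

\paragraph{A random forest.}
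Let $h\ge1$ be an integer and $t\ge2$ a power of two with $t^h\ge4$. Let $b$ be the largest power of two not exceeding $n/\kappa$. Put the users in a uniformly random order. For $r=0,\dots,h$, cut the order into consecutive intervals of length $\max\{1,b/t^r\}$, the last one possibly shorter. These are the \emph{nodes} of level $r$. There are at most $2\kappa$ nodes of level $0$, and a node of level $r<h$ has at most $t$ children.

A node is \emph{clean} if it has no failed user. A node of level $r<h$ is \emph{active} if $r=0$ or if it is not clean. A user is \emph{covered} if its node of level $h$ is clean. The clean children of active nodes are exactly the highest clean nodes of positive level, so they partition the covered users.

\paragraph{A family of subsets.}
To beat the tree we need to add up the clean children of a node without paying for $t$ noises.

\begin{lemma}\label{l:design}
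For $m=t^2$ there are sets $T_1,\dots,T_m\subseteq[t]$ such that, for all $\Delta\subseteq[t]$ and $c\in[t]\setminus\Delta$, the number
\[
\theta(\Delta,c)=1-\frac{2^{|\Delta|+1}}{m}\,\bigl|\{k:\ c\in T_k,\ T_k\cap\Delta=\emptyset\}\bigr|
\]
satisfies $|\theta(\Delta,c)|\le2^{|\Delta|+1}/\sqrt t$.
\end{lemma}

\begin{proof}
Choose the sets uniformly and independently. Each $k$ is counted with probability $2^{-|\Delta|-1}$. By Hoeffding's inequality a given pair $(\Delta,c)$ violates the bound with probability at most $2e^{-2m/t}=2e^{-2t}$. There are $t2^{t-1}$ pairs, and $t2^te^{-2t}<1$. \qed
\end{proof}

\subsection{Protocol Description}

Both variants first estimate the sum of the covered users.

\begin{description}
\item[Plain variant.]
Every node $c$ of level $1,\dots,h$ is a block. Its output $Y_c$ is its sum plus $Geom(e^\eta)$, where $\eta=\eps/h$ for pure protection and $\eta=\eps/\sqrt h$ for concentrated protection. The aggregator adds $Y_c$ over the clean children of all active nodes.

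\item[Mixing variant.]
Use the same blocks with $\eta=\eps/\sqrt{2h}$. In addition, for every node of level less than $h$, label its children by distinct elements of $[t]$ and create $m$ further blocks. The $k$-th one is the union of the children with labels in $T_k$, and its output $Y'_k$ is its sum plus $Geom(e^{\eta/\sqrt m})$. For an active node whose non-clean children have label set $\Delta$, the aggregator computes
\begin{equation}\label{e:mix}
\frac{2^{|\Delta|+1}}{m}\sum_{k:\ T_k\cap\Delta=\emptyset}Y'_k\;+\sum_{\text{clean children }c}\theta(\Delta,c)\,Y_c .
\end{equation}
It adds these values over all active nodes.

\item[Final aggregation.]
Let $n_1=n-\kappa$, and let $u$ be the number of working users that are not covered. The aggregator multiplies its total by $n_1/(n_1-u)$.
\end{description}

\subsection{Comparison and Analysis}

We now prove Theorem~\ref{t:upper}.

\paragraph{Correctness.}
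Only surviving blocks are used. By the definition of $\theta$, the sum of each clean child has total coefficient $1$ in~\eqref{e:mix}. So in both variants, given the order, the total equals the sum of the covered users plus noise of mean zero. Let $V$ be the variance of this noise, averaged over the order.

\paragraph{Privacy protection.}
The plain variant has load $h$, and its protection follows from Facts~\ref{f:bs} and~\ref{f:geom}. The mixing variant has load at most $h(1+t^2)$. The squared privacy parameters of a user's blocks add up to at most $h(\eta^2+m\cdot\eta^2/m)=\eps^2$, which gives concentrated protection.

\paragraph{Accuracy.}
Each failure uncovers at most $b/t^h$ working users, so $u\le n/t^h\le n/4\le n_1/2$. The final multiplier is therefore at most $2$. Given the positions of the failed users, the uncovered users form a uniform $u$-subset of the working ones. Hence the estimate is unbiased, and the sum of the covered users has variance at most $u/4$. It follows that
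\begin{equation}\label{e:err}
\text{error}\le4V+n/t^h .
\end{equation}

In the plain variant take $h=\min\{d,\lceil L\rceil\}$, and let $t$ be the least power of two that is at least $\max\{4,N^{1/(h+1)}\}$. Then $t=O(N^{1/(d+1)})$ and $n/t^h\le nt/N=\kappa t/\eps^2$. There are at most $2\kappa+(h-1)\kappa\le2\kappa h$ active nodes, so $V\le4\kappa ht/\eta^2$. With $\eta=\eps/h$ the error is $O(\kappa th^3/\eps^2)=O(\Pp)$. With $\eta=\eps/\sqrt h$ it is $O(\kappa th^2/\eps^2)$, which is $O(\Pc)$ when $d<40L$.

For $d\ge40L$ use the mixing variant. Let $t$ be the largest power of two with $t^2\le d/(10L)$, and let $h=\lceil\log_t(4N)\rceil\le5L$. The load is at most $10Lt^2\le d$, and $h=O(1+L/\ln(2+d/L))$. By Lemma~\ref{l:design} and Fact~\ref{f:geom}, each of the two terms in~\eqref{e:mix} has variance at most $4^{|\Delta|+1}\cdot2/\eta^2$. An active node with $f$ failed users therefore contributes variance at most $32\cdot4^fh/\eps^2$.

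Any $k$ given positions are all failed with probability at most $p^k$. For a node of size $s\le1/p$ this gives
\[
\E\,4^f=\sum_k3^k\,\E\binom fk\le(1+3p)^s\le1+20ps .
\]
Also $4^f\le2(4^f-1)$ for $f\ge1$, and the sizes on each level add up to $n$. So the expected sum of $4^f$ over the active nodes is at most $2\kappa+40\kappa h$, and $V=O(\kappa h^2/\eps^2)$. Since $n/t^h\le\kappa/\eps^2$, inequality~\eqref{e:err} gives error $O(\Pc)$. This proves Theorem~\ref{t:upper}. \qed

\paragraph{Remarks and Extensions.}
Each block can be run with Block Aggregation. The geometric distribution is infinitely divisible, so members who do not collude with the aggregator can generate the noise exactly, by adding one share each~\cite{GX}.

Already the simplest design helps at moderate sizes. For $n=2^{12}$, $\kappa=64$, $\eps=0.5$ and $\delta=0.05$, the expected absolute error of the Binary Protocol is stated in~\cite{GKS} to be at least $0.12n>490$. Take instead one random partition into blocks of $16$ users, with diluted noise ($\ln20$ noises per block on average), followed by our final aggregation. Then $n_1=4032$ and $u\le960$, and the argument above bounds the mean squared error by
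\[
\Bigl(\frac{4032}{3072}\Bigr)^2\Bigl(\frac{3072}{16}\cdot8\ln20+\frac{960}{4}\Bigr)<92^2 .
\]
Each user sends one ciphertext instead of thirteen. Unlike the Binary Protocol, this design and those of Theorem~\ref{t:upper} are tuned to the number of failures.

\section{Previous and Related Work}\label{s:prev}

The closest works are~\cite{CSS}, which introduced overlapping blocks, and~\cite{GKS}, which bounds the error of that one protocol from below. We know of no earlier lower bound that covers all block families. Our plain variant is the tree of~\cite{CSS} with tuned degree and height and a standard sampling correction. Other approaches to failures leave the block model. They use recovery rounds~\cite{Bon}, a committee of helpers~\cite{Willow}, or correlated noise of moderate size~\cite{GOPA,CorDP}.

Covering the working users by sets that avoid the others is also the subset-cover problem of broadcast encryption. The Binary Protocol corresponds to the complete subtree method of~\cite{NNL}, and trade-offs between keys per user and cover size appear in~\cite{LS,AK}. Those bounds count the sets in a cover. They do not constrain an aggregator that averages or subtracts the outputs of overlapping blocks.

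The binary tree was recently shown to be optimal for continual counting. A squared error of order $\log^3n$ under pure privacy was proved necessary for $0/1$ matrix factorizations by Arkhipov and Kalinin~\cite{ArK}, for real factorizations by Bhowmik and Hasan~\cite{BH}, and for all mechanisms by Harrison and Leeman~\cite{HL}. These results rest on the hardness of releasing all prefix sums. Our aggregator needs only the sums $S_F$, which can be released with error $O(\kappa/\eps^2)$ (Sect.~\ref{s:scope}). The logarithms in Theorem~\ref{t:lower} come instead from the loss of whole blocks.

Our proofs adapt several known ideas. Lemma~\ref{l:info} is a finite-difference Bayesian Cram\'er--Rao inequality in the manner of Bobrovsky and Zakai~\cite{BZ}. Lemma~\ref{l:dir} was suggested by the commutator lower bound of Angel and Schechtman~\cite{AS}, who follow Brown in growing a chain of subspaces from one vector; the matrix~\eqref{e:Q} is a weighted substitute for that chain. Commutator estimates for matrix logarithms are also used in the study of entangling rates~\cite{Aud}.

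\section{Conclusions}\label{s:concl}

We found the trade-off between privacy, load and accuracy for fault-tolerant aggregation built from independent fragile blocks. With pure budgets the cubic logarithm in the error of the Binary Protocol belongs to the method, and no other family of blocks avoids it. With concentrated privacy crossing blocks do help, and polynomial load is necessary and sufficient to remove the logarithms.

The constant in our lower bound is very small, so the best design for a few thousand users is still unknown. It also remains open whether $\Omega(\Pp)$ holds for every $\eps$-private configuration, including those in which the division of a user's budget depends on the other users' data.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

All vectors and matrices below are indexed by $W$.

\subsection{Proof of Lemma~\ref{l:info}}

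\paragraph{The matrices.}
Let $\mu_{j,x}$ be the law of $Y_j$ on input $x$. For $i\in W$ put $\rho_{j,i}(x)=D_2(\mu_{j,x^i}\|\mu_{j,x})$. By Fact~\ref{f:bs} we have $\sum_j\rho_{j,i}(x)\le\eps^2\le1$, and with pure protection also $\rho_{j,i}(x)\le\eps_{j,i}^2$. In particular we may define
\[
r_{j,i}=\frac{d\mu_{j,x^i}}{d\mu_{j,x}}-1,\qquad \Gamma_j^x(i,i')=\E_{\mu_{j,x}}[r_{j,i}\,r_{j,i'}] .
\]
The variable $r_{j,i}$ has mean zero and vanishes for $i\notin B_j$. So $\Gamma^x_j$ is PSD, is supported on $B_j\cap W$, and has diagonal entries $e^{\rho_{j,i}(x)}-1$. With $\sigma_i=2X_i-1$, define
\[
K_j=\E_X\Bigl[\sigma\sigma^{\top}\circ\Gamma_j^X\circ\prod_{j'\ne j}(J+\Gamma^X_{j'})\Bigr],
\]
where products over blocks are entrywise throughout this proof. By Fact~\ref{f:mat}, $K_j$ is PSD, and it is supported on $B_j\cap W$. Since $e^\rho-1\le\rho e^\rho$,
\[
K_j(i,i)\le\E_X\bigl[\rho_{j,i}(X)\,e^{\sum_{j'}\rho_{j',i}(X)}\bigr]\le3\,\E_X\rho_{j,i}(X).
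\]
This gives both bounds on the diagonal.

\paragraph{The test variable.}
We may assume that $\hat S$ is a deterministic function of the aggregator's view with values in $[0,n]$. Fix $F$. With the $r_{j,i}$ evaluated at $(X,Y_j)$, put
\[
R_i=\prod_{j\text{ surviving}}(1+r_{j,i}),\qquad T=\sum_{i\in W\setminus F}v_i\,\sigma_i\,(1+R_i).
\]
Multiplying by $R_i$ changes the law of the surviving outputs from input $X$ to input $X^i$. For $i\notin F$ we have $S_F(X^i)=S_F(X)-\sigma_i$. The substitution $X\mapsto X^i$ preserves the uniform law and reverses $\sigma_i$, so
\[
\E[Z\sigma_iR_i]=\E[(Z-\sigma_i)(-\sigma_i)]=1-\E[Z\sigma_i].
\]
Therefore
\begin{equation}\label{e:ZT}
\E[ZT\mid F]=\sum_{i\in W\setminus F}v_i .
\end{equation}

\paragraph{Its second moment.}
Given $X$, the outputs are independent. Hence $\E[R_i\mid X]=1$, and the matrix with entries $\E[R_iR_{i'}\mid X]$ is $\Pi=\prod_{j\text{ surviving}}(J+\Gamma_j^X)$. Telescoping gives
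\[
\Pi-J=\sum_{j\text{ surviving}}\Gamma_j^X\circ\prod_{\substack{j'<j\\ j'\text{ surviving}}}(J+\Gamma^X_{j'})
\ \preceq\sum_{j\text{ surviving}}\Gamma_j^X\circ\prod_{j'\ne j}(J+\Gamma^X_{j'}).
\]
The inequality holds because, after expanding, the right side contains every term of the left side, and its remaining terms are PSD.

Let $\tilde v=P_{W\setminus F}v$. The matrix with entries $\E[(1+R_i)(1+R_{i'})\mid X]$ is $4J+(\Pi-J)$, and $\E\sigma\sigma^{\top}=I$. Thus
\begin{equation}\label{e:TT}
\E[T^2\mid F]=4\|\tilde v\|^2+\tilde v^{\top}\E_X\bigl[\sigma\sigma^{\top}\circ(\Pi-J)\bigr]\tilde v
\le4\|v\|^2+\sum_{j\text{ surviving}}v^{\top}K_jv ,
\end{equation}
where we used that $\tilde v=v$ on surviving blocks. Average \eqref{e:ZT} and \eqref{e:TT} over $F$ and apply $(\E ZT)^2\le\E Z^2\cdot\E T^2$. \qed

\subsection{Proof of Lemma~\ref{l:dir}}

\paragraph{The direction.}
The matrix $Q$ of~\eqref{e:Q} is the entrywise product of the matrices $J+a_k\one_{C_k}\one_{C_k}^{\top}$. Expanding the product shows that
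\begin{equation}\label{e:dom}
Q\succeq J\qquad\text{and}\qquad Q\succeq J+a_k\one_{C_k}\one_{C_k}^{\top}\quad\text{for every }k .
\end{equation}
Let $\Lambda=1/p$, $\lambda=\Lambda e^{-\ell}$ and $G_s=(Q+sI)^{-1}$. For $x\ge0$ put
\[
g(x)=\ln\frac{1+x/\lambda}{1+x/\Lambda}=\ell-\int_\lambda^\Lambda\frac{ds}{x+s},
\qquad\text{and let}\qquad H=g(Q)=\ell I-\int_\lambda^\Lambda G_s\,ds .
\]
We take $v=H\xi$, where $\xi=\one_{F\cap W}$.

We have $0\le g(x)\le\min\{\ell,\ln(1+x/\lambda)\}$, and $\ln(1+y)\le\min\{y,\sqrt y\}$ for $y\ge0$. Also $\tr Q\le A|W|$. Hence
\begin{equation}\label{e:tr}
\|H\|\le\ell,\qquad \max\{\tr H,\tr H^2\}\le|W|A/\lambda=|W|\,pAe^\ell\le|W| .
\end{equation}
By \eqref{e:dom} and Fact~\ref{f:mat},
\begin{equation}\label{e:one}
\one^{\top}G_s\one\le1\qquad\text{for all }s>0 .
\end{equation}

\paragraph{Part (a).}
For $i\ne i'$ we have $\Pr[i\notin F,\,i'\in F]=\frac{\kappa(n-\kappa)}{n(n-1)}\ge p/2$. The expectation in (a) is this probability times $\one^{\top}H\one-\tr H$. By \eqref{e:tr}, \eqref{e:one} and $\Lambda\le n\le2|W|$,
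\[
\one^{\top}H\one-\tr H\ge\ell|W|-\Lambda-|W|\ge(\ell-3)|W|\ge\ell n/4 .
\]
This proves (a).

\paragraph{Part (b).}
Two given users both fail with probability at most $p^2$, so $\E\xi\xi^{\top}\preceq pI+p^2J$. By \eqref{e:tr} and $\ell^2\le Ae^\ell$,
\[
\E\|v\|^2\le p\tr H^2+p^2\|H\one\|^2\le p^2n(Ae^\ell+\ell^2)\le2\kappa pAe^\ell .
\]
Since $p=\eps^2/N$, this is (b).

\paragraph{Part (c): the reflection.}
Fix $C=C_k$ and $a=a_k$, and put
\[
U=I-2P_C,\qquad\tau=(1+a)^{-1/2},\qquad\gamma=\frac{1+\tau}{1-\tau}.
\]
For a PSD matrix $M$, the inequality $UMU\preceq\gamma M$ is equivalent to
\begin{equation}\label{e:angle}
|y^{\top}Mw|\le\tau\sqrt{y^{\top}My\cdot w^{\top}Mw}
\end{equation}
for all $y$ supported on $C$ and all $w$ supported on $W\setminus C$. Indeed, evaluating it at $y\pm w$ gives $2|y^{\top}Mw|\le\tau(y^{\top}My+w^{\top}Mw)$, and $y$ can be rescaled.

Let $Q'$ be the PSD matrix~\eqref{e:Q} with the $k$-th factor left out. For $y$ and $w$ as above,
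\[
y^{\top}Qw=y^{\top}Q'w,\qquad w^{\top}Qw=w^{\top}Q'w,\qquad y^{\top}Qy=(1+a)\,y^{\top}Q'y .
\]
The Cauchy--Schwarz inequality for $Q'$ shows that $Q$ satisfies~\eqref{e:angle}. So $UQU\preceq\gamma Q$. We draw two consequences.

First, $g$ preserves the order of PSD matrices, by its integral form and Fact~\ref{f:mat}. Also $g(\gamma x)\le g(x)+\ln\gamma$. Therefore
\[
UHU=g(UQU)\preceq g(\gamma Q)\preceq H+(\ln\gamma)I .
\]
Conjugating by $U$ exchanges $H$ and $UHU$, so $\|H-UHU\|\le\ln\gamma$. For $y$ supported on $C$ we have $(H-UHU)y=2P_{W\setminus C}Hy$. Hence
\begin{equation}\label{e:comm}
\|P_{W\setminus C}Hy\|\le\tfrac12\ln\gamma\cdot\|y\|=\arsinh(a^{-1/2})\,\|y\|\le\psi(a)\|y\| .
\end{equation}

Second, $U(Q+sI)U\preceq\gamma(Q+sI)$. Inverting and then conjugating by $U$ gives $UG_sU\preceq\gamma G_s$. So $G_s$ also satisfies~\eqref{e:angle}.

\paragraph{Part (c): the mean effect of the failures.}
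Let $y$ be a unit vector supported on $C$, let $z=P_{W\setminus C}Hy$, and let $w=\one-\one_C$. Since $y^{\top}w=0$,
\[
z^{\top}\one=y^{\top}Hw=-\int_\lambda^\Lambda y^{\top}G_sw\,ds .
\]
The Cauchy--Schwarz inequality gives $ww^{\top}\preceq(1+1/a)(J+a\one_C\one_C^{\top})$. So $w^{\top}G_sw\le1+1/a$ by \eqref{e:dom} and Fact~\ref{f:mat}. Also $\|G_s\|\le1/s$. We now have two bounds, the first from~\eqref{e:angle} and the second from~\eqref{e:one}:
\[
|y^{\top}G_sw|\le\frac1{\sqrt{as}},\qquad
|y^{\top}G_sw|\le|y^{\top}G_s\one|+|y^{\top}G_s\one_C|\le\frac1{\sqrt s}+\frac{\sqrt{|C|}}{s}.
\]
For $a\ge1$ integrate the first bound. For $a<1$ integrate the first over $(0,a\Lambda]$ and the second over $[a\Lambda,\Lambda]$. This yields
\begin{equation}\label{e:mean}
|z^{\top}\one|\le
\begin{cases}
2\sqrt{\Lambda/a}&\text{if }a\ge1,\\
4\sqrt\Lambda+\sqrt{|C|}\,\ln(1/a)&\text{if }a<1 .
\end{cases}
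\end{equation}

\paragraph{Part (c): averaging over $F$.}
If $F\cap C=\emptyset$, then $y^{\top}v=z^{\top}\xi$. For distinct $i,i'\notin C$ let
\[
\pi_1=\Pr[F\cap C=\emptyset,\ i\in F],\qquad \pi_2=\Pr[F\cap C=\emptyset,\ i,i'\in F],
\]
with the value $0$ if such users do not exist. Clearly $\pi_1\le p$ and $\pi_2\le p^2$, so $\pi_2\Lambda\le p$. Moreover $\pi_2|C|\le p$. To see this, take a set $F$ counted by $\pi_2$ and replace $i'$ by an element $c\in C$. Distinct pairs $(F,c)$ give distinct sets, and all of them contain $i$.

By \eqref{e:mean} it follows that $\sqrt{\pi_2}\,|z^{\top}\one|\le4\sqrt p\,\psi(a)$ in both cases. Together with~\eqref{e:comm},
\[
\E\bigl[\one\{F\cap C=\emptyset\}(y^{\top}v)^2\bigr]=(\pi_1-\pi_2)\|z\|^2+\pi_2(z^{\top}\one)^2\le17\,p\,\psi(a)^2 .
\]
Summing over the spectral decomposition of $K$ proves (c). \qed

\subsection{Proof of Theorem~\ref{t:lower}}

Write $\mathcal I=\sum_j\E[\one\{F\cap B_j=\emptyset\}\,v^{\top}K_jv]$, and note that $\sum_j\tr K_j\le3\eps^2n$.

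\paragraph{A bound for every load.}
Take $v=\one$. Then $v^{\top}K_jv\le|B_j|\tr K_j$, and a nonempty block $B_j$ survives with probability at most $(1-p)^{|B_j|}\le1/(p|B_j|)$. So $\mathcal I\le3\eps^2n/p=3nN$, and Lemma~\ref{l:info} gives
\begin{equation}\label{e:base}
\E Z^2\ge\frac{(n/4)^2}{4n+3nN}\ge\frac{\kappa}{80\,\eps^2}.
\end{equation}
This proves the theorem when $L<22$. From now on let $L\ge22$.

Call the load \emph{small} if $d+1\le L/11$, and in that case put $a_*=e^{-11}N^{1/(d+1)}\ge1$. Otherwise call it \emph{large}; then $d\ge L/22$ and $N^{1/(d+1)}\le e^{11}$.

Suppose that $v$ comes from Lemma~\ref{l:dir} and that $\mathcal I=O(\kappa\eps^2\Psi)$ for some number $\Psi$. Then Lemma~\ref{l:info} together with (a) and (b) gives
\begin{equation}\label{e:master}
\E Z^2=\Omega\Bigl(\frac{\kappa}{\eps^2}\cdot\frac{\ell^2}{\Psi+Ae^\ell/N}\Bigr).
\end{equation}

\paragraph{Concentrated protection.}
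Use the sets $B_j\cap W$, all with the same weight $a$, and $A=(1+a)^d$. By (c), $\mathcal I\le51\kappa\eps^2\psi(a)^2$, so we may take $\Psi=\psi(a)^2$.

For small load choose $a=a_*$ and $\ell=6d$. Since $N=a^{d+1}e^{11(d+1)}$, we have $Ae^\ell/N\le1/a=\Psi\le1$. Then \eqref{e:master} gives $\Omega(\kappa\eps^{-2}d^2a_*)=\Omega(\Pc)$.

For large load choose $a=L/(22d)\le1$ and $\ell=L/2$. Then $A\le e^{L/22}$ and $Ae^\ell/N\le1\le\Psi$. So
\[
\E Z^2=\Omega\Bigl(\frac{\kappa}{\eps^2}\cdot\frac{L^2}{(1+\ln(22d/L))^2}\Bigr),
\]
and together with~\eqref{e:base} this is $\Omega(\Pc)$.

\paragraph{Pure protection.}
Put $(h,a)=(d,a_*)$ for small load and $(h,a)=(L/11,1)$ for large load. In both cases $h\ge1$, $a\ge1$ and $N\ge a^{h+1}e^{11h}$.

For every $i\in B_j\cap W$ increase $\eps_{j,i}$ by $\eps/d$. The budgets of each user now add up to at most $2\eps$. Split each block according to the budgets of its members:
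\[
k(j,i)=\bigl\lceil\log_2(h\,\eps_{j,i}/\eps)\bigr\rceil,\qquad C_{j,k}=\{i\in B_j\cap W:\ k(j,i)=k\}.
\]
Then for every $i\in W$,
\begin{equation}\label{e:classes}
\eps_{j,i}\le2^{k(j,i)}\eps/h,\qquad\sum_{j:\,i\in B_j}2^{k(j,i)}\le4h .
\end{equation}
Give $C_{j,k}$ the weight $a_k=a4^k$ if $k\ge0$ and $a_k=2^k$ if $k<0$. Negative $k$ occur only for large load, where $a=1$.

Using $1+y^2\le e^y$ and $1+y\le e^y$ for $y\ge0$, we get $1+a_k\le a\exp(2^k)$. A user lies in at most $d$ of the sets, and $a^d=a^h$ in both cases. So by~\eqref{e:classes} we may take $A=a^he^{4h}$. With $\ell=6h$ we have
\[
Ae^\ell/N\le e^{-h}/a\le1/(ah)\le1 ,
\]
and Lemma~\ref{l:dir} applies.

Since $\sum_{k\in\mathbb Z}(1+k^2)^{-1}\le4$, the Cauchy--Schwarz inequality gives
\[
K_j\preceq4\sum_k(1+k^2)\,P_{C_{j,k}}K_jP_{C_{j,k}} .
\]
If $B_j$ survives, then $F$ misses every $C_{j,k}$. Apply (c) to each term, and use $K_j(i,i)\le3\eps_{j,i}^2$ and~\eqref{e:classes}. Writing $k=k(j,i)$, we obtain
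\[
\mathcal I\le\frac{204\,p\,\eps^2}{h^2}\sum_{i\in W}\ \sum_{j:\,i\in B_j}2^{k}\cdot\bigl[(1+k^2)\,\psi(a_k)^2\,2^k\bigr].
\]
For $k\ge0$ the bracket equals $(1+k^2)2^{-k}/a$. For $k<0$ it is at most $(1+k^2)(1+|k|)^22^k$, and then $a=1$. So it is always $O(1/a)$, and~\eqref{e:classes} gives $\mathcal I=O(\kappa\eps^2/(ah))$.

Now \eqref{e:master} with $\Psi=1/(ah)$ yields $\E Z^2=\Omega(\kappa\eps^{-2}ah^3)$. This is $\Omega(\Pp)$ for both small and large load. \qed

\end{document}
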